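\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{condition}{Condition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\cT}{\mathcal T}
\newcommand{\cA}{\mathcal A}
\newcommand{\by}{\mathbf y}
\newcommand{\one}{\mathbf 1}
\newcommand{\e}{\varepsilon}
\newcommand{\dv}{\operatorname{div}}
\allowdisplaybreaks

\begin{document}

\title{\bf The Sharp Uniqueness Class $L^4$ and a Loss of Exact Controllability for Stochastic Symmetric Hyperbolic Systems with $C^1$ Coefficients}
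\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether the initial state and the controls determine the state of a stochastic first-order symmetric hyperbolic system, when the incoming variables are prescribed and the boundary matrix may change rank. For $C^1$ principal coefficients on bounded $C^2$ domains, the answer has a sharp threshold. Weak solutions with values in $L^4$ are unique, in every dimension and with no assumption on the boundary matrix. On the other hand, one $2\times2$ system in a smooth convex planar domain has a nonzero solution with zero data, finite outgoing flux, and values in $L^p$ for every $p<4$. This system satisfies the geometric condition under which Li, L\"u, Wang and Yang stated exact controllability. For a second such system, with $C^\infty$ principal coefficients, the transposition solution is well defined but exact controllability fails at every time. It fails for all bounded lower-order coefficients, even if every boundary control of finite flux is allowed. The uniqueness proof uses the square root of the distance to the boundary as a coordinate. In the examples, the boundary acts as a sequence of polarizers.
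\end{abstract}

\section{Introduction and main results}\label{S1}

Boundary controls enter a first-order hyperbolic system through a familiar rule: one diagonalizes the boundary matrix and prescribes the variables that point into the domain. For stochastic equations in several space dimensions, exact boundary controllability has been studied for the transport equation \cite{Lu14}, for Maxwell's equations \cite{SWY}, and, by Li, L\"u, Wang and Yang \cite{LLWY}, for general symmetric systems. A method for transferring deterministic controllability to stochastic equations, once a semigroup generator is given, is developed in \cite{LW}.

The rule is justified when the boundary matrix has constant rank. However, the geometric hypothesis of \cite{LLWY} forces the rank to change on every connected boundary. This suggests a question that comes before controllability: \emph{if the rank varies arbitrarily, in which class do the initial state and the controls determine the state?} We answer it on the scale of Lebesgue spaces, under the regularity assumptions of \cite{LLWY}.

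We begin with the notation. Let $W$ be a one-dimensional Brownian motion and $\F$ its augmented natural filtration. A subscript $\F$ indicates a space of progressively measurable processes. Let $G\subset\R^n$ be a bounded domain with $C^2$ boundary $\Gamma$ and outward normal $\nu$. The inner product and norm of $H=L^2(G;\R^N)$ are $(\cdot,\cdot)$ and $\|\cdot\|$, and $\langle\cdot,\cdot\rangle$ is the Euclidean product. For symmetric matrices $A_1,\dots,A_n\in C^1(\overline G;\R^{N\times N})$, put
\[
L=\sum_{i=1}^nA_i\partial_{x_i},\qquad \dv A=\sum_{i=1}^nA_{i,x_i},\qquad A_\nu=\sum_{i=1}^n\nu_iA_i .
\]
For $h:\Gamma\to\R^N$, the outgoing part $h_+(x)$ and the incoming part $h_-(x)$ are the orthogonal projections of $h(x)$ onto the positive and negative spectral subspaces of $A_\nu(x)$. Set
\[
\|h\|_\Gamma^2=\int_\Gamma\langle|A_\nu|h,h\rangle\,d\Gamma,\qquad U=\{h\mid h=h_-,\ \|h\|_\Gamma<\infty\}.
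\]
The Hilbert space $U$ contains all incoming data in $L^2(\Gamma;\R^N)$. We study the control system
\begin{equation}\label{sys}
\begin{cases}
dy+Ly\,dt=(B_1y+B_3v)\,dt+(B_2y+v)\,dW(t)&\text{in }(0,T)\times G,\\
y_-=u&\text{on }(0,T)\times\Gamma,\\
y(0)=y_0&\text{in }G,
\end{cases}
\end{equation}
where $B_1,B_2,B_3\in L^\infty_\F(0,T;L^\infty(G;\R^{N\times N}))$, $y_0\in H$, $u\in L^2_\F(0,T;U)$ and $v\in L^2_\F(0,T;H)$.

Boundary conditions are understood by duality, as in \cite{F58,R85}. Let $\cT_\pm$ be the space of Lipschitz functions $\phi:\overline G\to\R^N$ with $\phi_\pm=0$ on $\Gamma$. Let $D_\pm$ be the space of all $z\in H$ such that $Lz\in H$ and
\begin{equation}\label{dom}
(Lz,\phi)+(z,L\phi+(\dv A)\phi)=0,\qquad\forall\,\phi\in\cT_\mp .
\end{equation}
This is the weak form of $z_\pm=0$, and $\cT_\pm\subset D_\pm$.

\begin{definition}
A \emph{weak solution} of \eqref{sys} is a process $y\in C_\F([0,T];L^2(\Omega;H))$ such that, for each $t\in[0,T]$ and $\phi\in\cT_+$, almost surely,
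\begin{equation}\label{weak}
\begin{aligned}
(y(t)-y_0,\phi)={}&\int_0^t\big[(y,L\phi+(\dv A)\phi)+(u,\phi_-)_U+(B_1y+B_3v,\phi)\big]d\tau\\
&+\int_0^t(B_2y+v,\phi)\,dW(\tau).
\end{aligned}
\end{equation}
\end{definition}

Our first result needs no information on the eigenvalues or eigenvectors of $A_\nu$, and none on the outgoing trace of the solution.

\begin{theorem}\label{T1}
Let $n,N\ge1$, let $\Gamma$ be of class $C^2$, and let the $A_i$ be symmetric and of class $C^1$. For any $B_1,B_2,B_3,y_0,u,v$ as above, system \eqref{sys} has at most one weak solution that belongs almost surely to $L^1(0,T;L^4(G;\R^N))$.
\end{theorem}

The exponent cannot be lowered, even under the following hypothesis of \cite{LLWY}.

\begin{condition}\label{C1}
For some $\eta\in C^1(\overline G)$ and $c_0>0$, one has $\sum_{i=1}^n\eta_{x_i}A_i\le-c_0I_N$ on $\overline G$.
\end{condition}

Under this condition $\eta$ has no critical point. It attains its maximum at a boundary point where $A_\nu<0$, and its minimum at one where $A_\nu>0$. Hence the rank of $A_\nu$ is not constant if $\Gamma$ is connected.

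Our examples have $n=N=2$. We fix a bounded convex domain $G$ with $C^\infty$ boundary and take
\begin{equation}\label{model}
G\cap\{|x_1|<2\}=(-2,2)\times(0,1),\qquad L=\partial_{x_1}+A(x_1)\partial_{x_2},
\end{equation}
where $A$ is a symmetric matrix function supported in $[0,1]$. The zeroth-order term $\dv A$ in \eqref{dom} then vanishes, and Condition \ref{C1} holds with $\eta=-x_1$ and $c_0=1$.

\begin{theorem}\label{T2}
There is $A\in C^1(\R)$ such that system \eqref{sys}, with \eqref{model} and $y_0=0$, $u=0$, $v=0$, has the following properties for every $T>0$.
\begin{itemize}
\item[(i)] Let $B_j=b_j(t)I_2$ with $b_j\in L^\infty_\F(0,T)$ for $j=1,2$; the case $B_1=B_2=0$ is included. Then there is a weak solution that belongs to $L^2_\F(\Omega;C([0,T];L^p(G;\R^2)))$ for all $1\le p<4$, has finite outgoing flux, and satisfies $y(t)\ne0$ for all $t>0$, almost surely.
\item[(ii)] For arbitrary bounded $B_1,B_2$, there is a nonzero weak solution.
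\end{itemize}
\end{theorem}

One may hope to recover a good control theory by selecting a solution through the adjoint equation. The next result shows that exact controllability can be lost even when this selection is possible.

\begin{theorem}\label{T3}
There is $A\in C^\infty(\R)$ such that system \eqref{sys}, with \eqref{model}, has the following properties.
\begin{itemize}
\item[(i)] The operator $L$ with domain $D_+$ generates a contraction semigroup, and each $\phi\in D_+$ has a trace $\phi_-\in U$. For all $T,B_1,B_2,B_3,y_0,u,v$, exactly one weak solution satisfies \eqref{weak} for all $\phi\in D_+$. We call it the transposition solution.
\item[(ii)] There is a dense $G_\delta$ set $\mathcal Y\subset H$ such that $\E y(T)\notin\mathcal Y$ for every transposition solution, whatever $T>0$ and $B_1,B_2,B_3,y_0,u,v$ are. In particular, the system is not exactly controllable at any time.
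\end{itemize}
\end{theorem}

\begin{remark}
The spaces $D_-$ and $D_+$ are the domains in \cite[Lemmas 3.1 and A.2]{LLWY}, with the boundary conditions read in the sense \eqref{dom}. In both of our examples every real number is an eigenvalue of $-L$ on $D_-$. Thus the generation result \cite[Lemma 3.1]{LLWY} and the controllability result \cite[Theorem 1.1]{LLWY} need a further hypothesis. The argument given there assumes that the nonzero eigenvalues of $A_\nu$ stay away from zero, which fails at a change of rank. That paper also infers a $C^1$ eigenbasis of $A_\nu$ from the smoothness of the data. Our examples have no continuous eigenbasis, so they would be excluded if this property were added as an assumption. We do not claim that the physical models in \cite{LLWY} are ill-posed.
\end{remark}

The classical route to uniqueness is to prove that weak solutions are strong. This was done by Friedrichs \cite{F58} and Lax and Phillips \cite{LP}, and by Rauch \cite{R85} when the rank is constant on the boundary only. Scalar equations were treated by Bardos \cite{Bar}. For systems of variable rank, Phillips and Sarason \cite{PS}, Rauch \cite{R94}, Secchi \cite{Sec} and Nishitani and Takayama \cite{NT} obtained results under structural hypotheses at the transition set; see also \cite{Jen,BH} for variational formulations. It is known that weak and strong solutions can differ in singular problems and at corners \cite{PS,Moy,Osh}. To our knowledge, neither a sharp uniqueness class valid for arbitrary changes of rank nor the loss of controllability in Theorem \ref{T3} has been obtained before, even without noise.

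Two of our tools have precedents in other settings. Anisotropic mollifiers are central to Ambrosio's work on $BV$ vector fields \cite{Amb}, and cascades through dyadic scales underlie the examples of Aizenman \cite{Aiz} and Depauw \cite{Dep}. Those cascades need non-Lipschitz coefficients. Ours is driven by absorption at the boundary, through the fact that many slowly turning polarizers rotate a vector with almost no loss. This is the quantum Zeno effect \cite{MS,Kw}.

\begin{remark}
Theorem \ref{T1} does not assert existence in $L^4$. Moreover, its exponent is shown to be sharp for $C^1$ coefficients only. We do not know the best exponent for smoother ones.
\end{remark}

Section \ref{S2} explains the exponent $4$ and constructs the two examples. Theorems \ref{T1}, \ref{T2} and \ref{T3} are proved in Sections \ref{S3}, \ref{S4} and \ref{S5}. Appendix \ref{SA} contains a commutator estimate.

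\section{The geometric meaning of the exponent $4$ and two examples}\label{S2}

In this section $G$ and $L$ are given by \eqref{model}. We regard $x_1$ as an evolution variable, write $\by(s)=\by(s,\cdot)$, and denote the norm of $L^p(0,1)$ by $\|\cdot\|_p$. The standard basis of $\R^2$ is $e_1,e_2$. We look for stationary solutions that receive no energy and send out one unit.

\begin{definition}
A function $\by\in H$ is an \emph{emitted state} if there is $g=g_+$ with $\|g\|_\Gamma=1$ such that $\by$ and $g$ vanish for $x_1\le0$ and
\begin{equation}\label{emit}
(\by,L\phi)=\int_\Gamma\langle A_\nu g,\phi\rangle\,d\Gamma\qquad\text{for all Lipschitz }\phi .
\end{equation}
\end{definition}

The following heuristic count is not used in the proofs. With $C^1$ coefficients, a characteristic tangent to $\Gamma$ moves away from it by $O(\tau^2)$ over a length $\tau$. If energy is created evenly along $\Gamma$, a piece of length $\tau$ puts energy $\tau$ into a layer of thickness $\tau^2$. The amplitude is then $\tau^{-1/2}$, and the $p$th power of the $L^p$ norm across the layer is $\tau^{2-p/2}$. This tends to zero exactly when $p<4$.

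We now describe the building blocks. Fix a smooth nondecreasing function $\beta_0$, equal to $0$ on $(-\infty,1/3]$ and to $1$ on $[2/3,\infty)$. Let $P$ be an orthogonal projection of rank one and let $\lambda\in\R$. The \emph{shift} $(P,\lambda)$ on an interval $I=(s_0,s_0+\delta)$ is the choice
\[
A(s)=\beta'(s)P,\qquad \beta(s)=\lambda\beta_0\big((s-s_0)/\delta\big).
\]
This coefficient is compactly supported in $I$, and
\begin{equation}\label{size}
|A^{(k)}|\le C_k|\lambda|\,\delta^{-k-1},\qquad k\ge0 .
\end{equation}
Given a step function $w:(0,1)\to\R^2$, extended by zero, the function
\[
\by(s,x_2)=(I_2-P)w(x_2)+Pw(x_2-\beta(s)),\qquad s\in I,\quad 0<x_2<1,
\]
solves $L\by=0$ with $\by(s_0)=w$. Its incoming trace on $\Gamma_I=I\times\{0,1\}$ is zero, because $\beta$ is monotone. With $g$ its outgoing trace, integration along characteristics gives
\begin{align}
\int_{I\times(0,1)}\langle\by,L\phi\rangle\,dx&=\Big[\int_0^1\langle\by,\phi\rangle\,dx_2\Big]_{s_0}^{s_0+\delta}+\int_{\Gamma_I}\langle A_\nu g,\phi\rangle\,d\Gamma,\label{green}\\
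\int_{\Gamma_I}\langle A_\nu g,g\rangle\,d\Gamma&=\|\by(s_0)\|_2^2-\|\by(s_0+\delta)\|_2^2 .\label{flux}
\end{align}
To run a finite sequence of shifts on an interval, we divide the interval into equal parts. Identities \eqref{green} and \eqref{flux} then hold on the whole interval.

The \emph{polarizer} of width $\ell$ and projection $P$ is the shift $(I_2-P,-\ell)$ followed by the shift $(I_2-P,\ell)$. The first shift pushes part of one component out of the domain, and the second refills its place with zero. The result is to replace $w$ by $Pw$ on $(0,\ell)$ and to leave $w$ unchanged on $(\ell,1)$.

\begin{lemma}\label{gate}
Let $m\ge2$ be an integer, $q=(1-1/m)^3$, $0<\ell\le1/4$ and $h>0$. Let $w$ be a scalar step function. At most $40m$ shifts, each with $|\lambda|\le2\ell$, suffice to take $(h\one_{(0,\ell)}+w)e_1$ to any of the following profiles:
\begin{itemize}
\item[(a)] $(qh\one_{(0,\ell)}+w)e_1$, if $w=0$ on $(0,\ell)$ \textup{(damping)};
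\item[(b)] $(qh\one_{(\ell,2\ell)}+w)e_1$, if $w=0$ on $(0,2\ell)$ \textup{(translation)};
\item[(c)] $(2^{-1/2}qh\one_{(0,2\ell)}+w)e_1$, if $w=0$ on $(0,2\ell)$ \textup{(spreading)}.
\end{itemize}
Throughout the process, $\|\by(s)\|_p\le4h\ell^{1/p}+2\|w\|_p$ for $p\ge1$.
\end{lemma}

\begin{proof}
Put $\kappa=1-1/m$. If $c,c'\in\R^2$ and $|c'|\le\kappa|c|$, some product of $5m+2$ orthogonal projections of rank one maps $c$ to $c'$. Indeed, turning the direction in $5m$ equal steps multiplies the length by at least
\[
\cos^{5m}\Big(\frac{\pi}{5m}\Big)\ge1-\frac{\pi^2}{10m}\ge\kappa .
\]
Projecting onto another line and back then supplies any further factor in $[0,1]$. Polarizers of width $\ell$ therefore give (a).

For (b) and (c), we reach $(a\one_{(0,\ell)}+b\one_{(\ell,2\ell)}+w)e_1$ whenever $a^2+b^2\le q^2h^2$, as follows.
\begin{enumerate}
\item Polarizers of width $\ell$ turn $he_1$ into $\kappa^{-2}ae_1+\kappa^{-1}be_2$, a vector of length at most $\kappa h$.
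\item The shift $(e_2e_2^\top,\ell)$ moves the second component to $(\ell,2\ell)$.
\item Polarizers of width $\ell$ turn $\kappa^{-2}ae_1$ into $\kappa^{-1}ae_2$.
\item Polarizers of width $2\ell$ turn $e_2$ into $\kappa e_1$ on both cells.
\end{enumerate}
None of these operations changes $we_1$. The number of shifts is $6(5m+2)+1\le40m$.

Before each polarizer, and before the single shift, the profile is $we_1$ plus a function bounded by $h$ and supported in $[0,2\ell]$. During the operation, the $L^p$ norms of $P\by$ and $(I_2-P)\by$ do not increase. This proves the last assertion.
\end{proof}

In both examples we take $m_j=(j+1)^2$ and $q_j=(1-1/m_j)^3$ for $j\ge1$, so that $\prod_jq_j>0$. Widths $\ell_j$ and energies $E_j$ are specified in each case, and $h_j=(E_j/\ell_j)^{1/2}$. We set $\by=0$ for $x_1\le0$ and $\by=h_1\one_{(0,\ell_1)}(x_2)e_1$ for $x_1\ge1$. On $\Gamma\cap\{x_1>1\}$, convexity gives $A_\nu=\nu_1I_2\ge0$. So the trace there is outgoing and carries the flux $E_1$.

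\begin{example}[Emission from one point]\label{E1}
Let $\ell_j=2^{-j-1}$ and $E_j=\prod_{i\ge j}q_i^2$. On $(1/(j+1),1/j)$, run the spreading with $m=m_j$, $\ell=\ell_{j+1}$ and $w=0$. It takes $h_{j+1}\one_{(0,\ell_{j+1})}e_1$ to $h_j\one_{(0,\ell_j)}e_1$.

Each shift occupies a length at least $cj^{-4}$. By \eqref{size}, the $C^k$ norm of $A$ on the $j$th interval is at most $C_k2^{-j}j^{4k+4}$. These bounds are summable, so $A\in C^\infty(\R)$.

Add the identities \eqref{green} over $x_1>1/J$. The remaining end term is $O(h_J\ell_J)=O(\ell_J^{1/2})$, and by \eqref{flux} the total flux is $E_J$. Since $E_J\to1$, the function $\by$ is an emitted state. Moreover,
\begin{equation}\label{unit}
\|\by(s)\|_2\le1,\qquad \lim_{s\downarrow0}\|\by(s)\|_2=1 .
\end{equation}
\end{example}

\begin{example}[Emission from a Cantor set]\label{E2}
Put
\[
n_j=2j+\lfloor\sqrt j\rfloor,\quad \ell_j=2^{-n_j},\quad k_j=n_{j+1}-n_j-1\in\{1,2\},\quad E_j=2^{1-j}\prod_{i\ge j}q_i^{2+2k_i}.
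\]
Then
\begin{equation}\label{rec}
\ell_j=2^{k_j+1}\ell_{j+1},\qquad h_j=q_j\,(2^{-1/2}q_j)^{k_j}h_{j+1}.
\end{equation}
The interval $[0,1]$ has generation $1$. Each interval $I$ of generation $j$ has length $\tau_j=2^{1-j}/j$. We divide it, from left to right, into an interval $I'$ of generation $j+1$, a gap, a second interval $I''$ of generation $j+1$, and a second gap. These two gaps are said to have generation $j$, and each has length $2^{-j}/(j(j+1))$. The intervals of generation $j$ have total length $1/j$, so the gaps have full measure in $[0,1]$.

To each $I$ of generation $j$ we attach a step function $w_I$ vanishing on $(0,\ell_j)$, by the rules
\[
w_{[0,1]}=0,\qquad w_{I'}=w_I,\qquad w_{I''}=w_I+q_jh_{j+1}\one_{(\ell_{j+1},2\ell_{j+1})}.
\]
We prescribe the profile $w_Ie_1$ at the left end of $I$ and $(w_I+h_j\one_{(0,\ell_j)})e_1$ at its right end. Lemma \ref{gate}, with $m=m_j$, joins these values across the gaps. On the first gap we run one translation. On the second we run one damping, which produces $(w_I+q_jh_{j+1}\one_{(0,2\ell_{j+1})})e_1$, and then $k_j$ spreadings. By \eqref{rec}, this ends at the prescribed profile. Outside the gaps we put $A=0$.

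A gap of generation $j$ contains at most $Cj^2$ shifts, with $|\lambda|\le\ell_j$. By \eqref{size}, the part of $A$ carried by all these gaps has $C^1$ norm at most
\[
C\ell_j(2^jj^4)^2\le Cj^82^{-\sqrt j}.
\]
This is summable, so $A\in C^1(\R)$. By Lemma \ref{gate} and the definition of $w_I$, for $s$ in any gap and $1\le p<4$,
\begin{equation}\label{Lp}
\|\by(s)\|_p+\sup_I\|w_I\|_p\le C\sum_{i\ge1}h_i\ell_i^{1/p}\le C\sum_{i\ge1}2^{\,i(1/2-2/p)+\sqrt i}<\infty .
\end{equation}

It remains to check \eqref{emit}. Across an interval of generation $J$, the squared norm of the prescribed profile increases by $E_J$. By \eqref{flux}, the gaps of generation less than $J$ therefore carry the flux $2^{J-1}E_J-E_1$, which tends to $1-E_1$. Hence $\|g\|_\Gamma=1$. Now add \eqref{green} over these gaps and over $x_1>1$. The end terms that remain come from the $2^{J-1}$ intervals of generation $J$. For Lipschitz $\phi$, their sum is bounded by
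\[
C2^J\Big(\tau_J\sup_I\|w_I\|_1+h_J\ell_J\Big)\le C\big(J^{-1}+2^{-J/2}\big).
\]
Letting $J\to\infty$ shows that $\by$ is an emitted state. It belongs to $L^p(G;\R^2)$ for all $p<4$, and it is nonzero in every strip $\{0<x_1<\delta\}$.
\end{example}

\section{The uniqueness for system \eqref{sys} in $L^4$}\label{S3}

We return to general $G$ and $A_i$. Theorem \ref{T1} will follow from a stationary inequality.

\begin{proposition}\label{P1}
If $y\in D_-\cap L^4(G;\R^N)$, then $\mathcal I(y):=2(Ly,y)+((\dv A)y,y)\ge0$.
\end{proposition}

We need a mollifier on the half-space $\R^n_+=\{X=(r,s)\mid r>0,\ s\in\R^{n-1}\}$; for $n=1$ the variable $s$ is absent. Write $\partial_0=\partial_r$ and $\partial_i=\partial_{s_i}$ for $i\ge1$. Choose smooth nonnegative functions $\rho_0$ and $\rho_1$ of integral one, compactly supported in $(1,2)$ and in $\{|s|<1\}$. Put
\[
\rho_\e(r,s)=\e^{-n}\rho_0(r/\e)\rho_1(s/\e),\qquad w_\e(X)=\int\rho_\e(Y-X)w(Y)\,dY .
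\]
Thus $w_\e$ is smooth up to $r=0$ and depends only on the values of $w$ in $\{r>\e\}$.

\begin{lemma}\label{sq}
Let $a_0,\dots,a_{n-1}$ be Lipschitz matrix functions on $\R^n_+$, let $b=\sum_i\partial_ia_i$, and set
\[
\Theta_\e w=\sum_ia_i\partial_iw_\e-\Big(\sum_i\partial_i(a_iw)\Big)_\e+b_\e w_\e .
\]
Then $\sum_{k\ge0}\|\Theta_{2^{-k}}w\|^2_{L^2(\R^n_+)}\le C\|w\|^2_{L^2(\R^n_+)}$ for all $w\in L^2(\R^n_+;\R^N)$.
\end{lemma}

The proof is given in Appendix \ref{SA}.

\begin{proof}[Proof of Proposition \ref{P1}]
There are four steps.

\textbf{Step 1. A square root coordinate.}

Take finitely many smooth functions $\varphi_k$ with small supports and $\sum_k\varphi_k^2=1$ on $\overline G$. Then $\varphi_ky\in D_-\cap L^4$ and $\mathcal I(y)=\sum_k\mathcal I(\varphi_ky)$. A piece with compact support in $G$ is the limit of its mollifications in the graph norm of $L$, by Friedrichs' lemma \cite{F44}, and so contributes zero. After a rotation, we may therefore assume that $y$ is compactly supported in a chart where $G=\{x_n>\gamma(x')\}$ with $\gamma\in C^2$.

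Put $x=(s,\gamma(s)+r^2/2)$, so that $dx=r\,dr\,ds$. Then $rL=\sum_{i=0}^{n-1}a_i\partial_i$, where
\[
a_0=A_n-\sum_{i<n}\gamma_{s_i}A_i,\qquad a_i=rA_i\quad(1\le i<n),\qquad b=\sum_i\partial_ia_i=r\dv A .
\]
The $a_i$ are symmetric and Lipschitz. Only their values near the support of $y$ matter below, so we may extend them by a cutoff. The matrix $\alpha(s)=a_0(0,s)$ is a positive multiple of $-A_\nu$. With $f=Ly$ and $F=rf+by$, identity \eqref{dom} becomes
\begin{equation}\label{loc}
\int_{\R^n_+}\Big(\langle F,\phi\rangle+\sum_i\langle a_iy,\partial_i\phi\rangle\Big)dr\,ds=0 .
\end{equation}
It holds for every Lipschitz $\phi$ supported in the chart that is independent of $r$ for small $r$ and has $\phi(0,s)$ in the positive spectral subspace of $\alpha(s)$. In particular, $\sum_i\partial_i(a_iy)=F$ in $\R^n_+$.

The hypothesis $y\in L^4$ is used only through the two estimates
\begin{equation}\label{layer}
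\mu_\e:=\frac1\e\int_{r<2\e}|y|^2r\,dr\,ds\to0,\qquad \int_{r>\e}|y|^2dr\,ds=o\big(|\log\e|^{1/2}\big)\qquad(\e\to0).
\end{equation}
Both follow from the Cauchy--Schwarz inequality. Indeed, $\mu_\e^2\le C\int_{r<2\e}|y|^4r\,dr\,ds$, and for $\e<\delta<1$,
\[
\int_{r>\e}|y|^2dr\,ds\le\frac{\|y\|^2}{\delta}+C|\log\e|^{1/2}\Big(\int_{r<\delta}|y|^4r\,dr\,ds\Big)^{1/2}.
\]

\textbf{Step 2. The regularized energy identity.}

Let $g_\e(s)=y_\e(0,s)$. We have $\sum_ia_i\partial_iy_\e=\Theta_\e y+F_\e-b_\e y_\e$. Green's formula for the smooth function $y_\e$ gives
\[
-\int\langle\alpha g_\e,g_\e\rangle\,ds=2\int_{\R^n_+}\langle\Theta_\e y,y_\e\rangle\,dX+\int_{\R^n_+}\langle2F_\e+(b-2b_\e)y_\e,y_\e\rangle\,dX .
\]
If $r^{1/2}w\in L^2(\R^n_+)$, then $(r+\e)^{1/2}w_\e$ and $(r+\e)^{-1/2}(rw)_\e$ both converge to $r^{1/2}w$ in $L^2(\R^n_+)$. This is clear for $w\in C_c(\R^n_+)$. It extends by density, since both functions are bounded in modulus by $\sqrt2\,(r^{1/2}|w|)_\e$.

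Apply this to $w=y$ and $w=F/r$. Near the support of $y$, the matrix $(b-2b_\e)/(r+\e)$ is bounded and converges pointwise to $-b/r$. So the last integral tends to $\int\langle2F-by,y\rangle\,dX=\mathcal I(y)$, and
\begin{equation}\label{id}
\mathcal I(y)=-\int\langle\alpha g_\e,g_\e\rangle\,ds-2\int_{\R^n_+}\langle\Theta_\e y,y_\e\rangle\,dX+o(1).
\end{equation}

\textbf{Step 3. The boundary term.}

For $\lambda\in\R$, write $\lambda^+=\max\{\lambda,0\}$ and put
\[
\psi_\e(\lambda)=\lambda^+(\lambda^++\e)^{-3/2},\qquad \Psi_\e(\lambda)=\lambda\psi_\e(\lambda).
\]
Direct computation shows that
\begin{equation}\label{psi}
0\le\psi_\e\le\e^{-1/2},\quad \operatorname{Lip}\psi_\e\le\e^{-3/2},\quad \operatorname{Lip}\Psi_\e\le2\e^{-1/2},\quad \lambda\le\Psi_\e(\lambda)^2+3\e .
\end{equation}
A scalar Lipschitz function acts on symmetric matrices with the same Lipschitz constant in the Hilbert--Schmidt norm. One sees this by pairing the eigenvectors of the two matrices.

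Let $\chi(t)=\int_t^\infty\rho_0$, and define
\[
K(s,\sigma)=\e^{1-n}\rho_1\big((\sigma-s)/\e\big)\,\psi_\e(\alpha(\sigma)).
\]
By \eqref{psi}, $|K|+\e|\nabla_\sigma K|\le C\e^{-1/2}\e^{1-n}\one_{\{|\sigma-s|<\e\}}$. For fixed $s$ and $c\in\R^N$, the function $\phi(r,\sigma)=\chi(r/\e)K(s,\sigma)c$ is admissible in \eqref{loc}. Since $c$ is arbitrary,
\begin{equation}\label{test}
\int\frac1\e\rho_0\Big(\frac r\e\Big)Ka_0y\,dr\,d\sigma=\int\chi\Big(\frac r\e\Big)\Big(KF+\sum_{i\ge1}K_{\sigma_i}a_iy\Big)dr\,d\sigma .
\end{equation}
Recall that $|a_i|\le Cr$ for $i\ge1$. By the inequalities of Young and Cauchy--Schwarz, the $L^2(ds)$ norm of the right side is at most
\[
C\e^{-1/2}\int_0^{2\e}\big(\|f(r,\cdot)\|_{L^2}+\e^{-1}\|y(r,\cdot)\|_{L^2}\big)\,r\,dr\le C\big(\e^{1/2}+\mu_\e^{1/2}\big).
\]
On the left side of \eqref{test} we have $r<2\e$ and $|\sigma-s|<\e$. There \eqref{psi} gives
\[
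|\psi_\e(\alpha(\sigma))a_0(r,\sigma)-\Psi_\e(\alpha(s))|\le C\e^{1/2}.
\]
So the left side differs from $\Psi_\e(\alpha(s))g_\e(s)$ by at most $C\e^{1/2}|y|_\e(0,s)$. By Jensen's inequality,
\[
\e\int|g_\e|^2ds\le\e\int|y|_\e(0,s)^2ds\le C\int_{\e<r<2\e}|y|^2dr\,ds\le C\mu_\e .
\]
Combining these bounds with the last inequality in \eqref{psi}, we obtain
\begin{equation}\label{bd}
\int\langle\alpha g_\e,g_\e\rangle\,ds\le\int\big(|\Psi_\e(\alpha)g_\e|^2+3\e|g_\e|^2\big)ds\le C(\e+\mu_\e).
\end{equation}

\textbf{Step 4. The choice of $\e$.}

Let $y^J=y\one_{\{r>2^{-2J}\}}$. For $\e=2^{-k}$ with $J<k\le2J$, neither $y_\e$ nor $\Theta_\e y$ changes when $y$ is replaced by $y^J$. Lemma \ref{sq} and \eqref{layer} give
\[
\frac1J\sum_{k=J+1}^{2J}\Big|\int_{\R^n_+}\langle\Theta_{2^{-k}}y,y_{2^{-k}}\rangle\,dX\Big|\le\frac{C}{\sqrt J}\,\|y^J\|^2_{L^2(\R^n_+)}\longrightarrow0 .
\]
Hence the commutator term in \eqref{id} tends to zero along some sequence $\e\to0$. Together with \eqref{bd} and \eqref{layer}, this yields $\mathcal I(y)\ge0$.
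\end{proof}

We shall use Phillips' theorem \cite{Ph}: a densely defined dissipative operator in a Hilbert space has an extension that generates a contraction semigroup.

\begin{proof}[Proof of Theorem \ref{T1}]
Let $M=\frac12\|\dv A\|_{L^\infty}$. By Proposition \ref{P1}, the operator $-L-M$ is dissipative on the dense subspace $D_-\cap L^4$. Let $\cA_0-M$ be an extension that generates a contraction semigroup.

Let $y$ be the difference of two solutions in the stated class, and put $Y(t)=\int_0^ty\,d\tau$. The space $\cT_+$ is separable in the graph norm of $L$. So, for fixed $t$, identity \eqref{weak} holds almost surely for all $\phi\in\cT_+$ at once. It follows that $Y(t)\in D_-\cap L^4$ and
\[
y(t)=\cA_0Y(t)+\int_0^tB_1y\,d\tau+\int_0^tB_2y\,dW(\tau).
\]
Apply $R_\lambda=\lambda(\lambda-\cA_0)^{-1}$ with $\lambda>2M$, so that $\|R_\lambda\|\le2$. The first term on the right becomes $\int_0^t\cA_0R_\lambda y\,d\tau$. It\^o's formula and dissipativity give
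\[
\E\|R_\lambda y(t)\|^2\le C\int_0^t\E\|y\|^2d\tau,
\]
with $C$ independent of $\lambda$. Letting $\lambda\to\infty$ and using Gronwall's inequality, we get $y=0$.
\end{proof}

\begin{remark}
Let $d$ be the distance to $\Gamma$. The estimates \eqref{layer} also hold if $d^{-1/4}y\in H$, since this means $y\in L^2(dr\,ds)$. Thus Theorem \ref{T1} remains true with $L^4$ replaced by $d^{1/4}H$. This exponent is sharp too. By \eqref{Lp} and H\"older's inequality, the state of Example \ref{E2} lies in $d^aH$ for every $a<1/4$.
\end{remark}

\section{The lack of uniqueness below $L^4$}\label{S4}

Let $\by$ be an emitted state and let $\varphi=\varphi(x_1)$ be smooth. Applying \eqref{emit} to $\varphi\phi$ gives
\begin{equation}\label{mult}
(\varphi'\by,\phi)+(\varphi\by,L\phi)=\int_\Gamma\langle A_\nu\varphi g,\phi\rangle\,d\Gamma .
\end{equation}
The right side vanishes for $\phi\in\cT_+$. Hence $\varphi\by\in D_-$ and $L(\varphi\by)=\varphi'\by$. In particular, $e^{-\lambda x_1}\by$ is an eigenfunction of $-L$ on $D_-$ for every $\lambda\in\R$.

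\begin{proof}[Proof of Theorem \ref{T2}]
Take $A$ and $\by$ from Example \ref{E2}. Choose $\varphi\in C^\infty(\R)$, zero on $(-\infty,0]$ and positive on $(0,\infty)$, and put
\[
y^0(t,x)=\varphi(t-x_1)\,\by(x).
\]
Then $y^0(0)=0$, and $y^0(t)\ne0$ for $t>0$. By \eqref{mult}, $\frac d{dt}(y^0,\phi)=(y^0,L\phi)$ for all $\phi\in\cT_+$. The outgoing trace $\varphi(t-x_1)g$ has finite flux. By \eqref{Lp}, $y^0\in C^\infty([0,T];L^p(G;\R^2))$ for all $p<4$.

For (i), multiply $y^0$ by the positive solution of $dX=b_1X\,dt+b_2X\,dW$ with $X(0)=1$.

For (ii), note that $2(L\phi,\phi)=-\|\phi\|_\Gamma^2\le0$ for $\phi\in\cT_+$. By Phillips' theorem, there is a contraction semigroup $S$ whose adjoint has a generator extending $L|_{\cT_+}$. The contraction principle in $C_\F([0,T];L^2(\Omega;H))$, with an exponential weight in time, gives a solution of
\[
y(t)=y^0(t)+\int_0^tS(t-\tau)B_1y\,d\tau+\int_0^tS(t-\tau)B_2y\,dW(\tau).
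\]
Testing against $\phi\in\cT_+$ shows that $y$ is a weak solution with zero data. It is nonzero because $y^0$ is.
\end{proof}

\section{The loss of exact controllability}\label{S5}

In this section $A$, $\by$ and $g$ are those of Example \ref{E1}. The key fact is that, in this example, energy can be created at $x_1=0$ but cannot disappear there.

\begin{lemma}\label{tr}
Every $z\in H$ with $Lz\in H$ has traces $z_\pm$, defined almost everywhere on $\Gamma$ as limits along characteristics. Suppose that $h=h_+$, $\|h\|_\Gamma<\infty$ and
\begin{equation}\label{bc}
(Lz,\phi)+(z,L\phi)=\int_\Gamma\langle A_\nu h,\phi\rangle\,d\Gamma,\qquad\forall\,\phi\in\cT_- .
\end{equation}
Then $z_+=h$ and
\begin{equation}\label{en}
2(Lz,z)+\|z_-\|_\Gamma^2\le\|h\|_\Gamma^2 .
\end{equation}
Moreover, for every such $h$, every $f\in H$ and every $\lambda>0$, there is $z\in H$ satisfying $(\lambda-L)z=f$ and \eqref{bc}.
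\end{lemma}

\begin{proof}
\textbf{Step 1. Away from $x_1=0$.}

The shifts accumulate only at $0$. Near any other value of $x_1$, we have $A=\beta'P$ with $P$ constant and $\beta$ smooth, possibly constant. In an orthonormal eigenbasis of $P$, the operator $L$ splits into two divergence-free vector fields of the form $V=\partial_{x_1}+\beta'(x_1)\partial_{x_2}$. The characteristics of $V$ are the level curves of $x_2-\beta(x_1)$.

By Sard's theorem, almost every characteristic meets $\Gamma$ transversally, and hence in finitely many points. By Fubini's theorem, the corresponding component of $z$ is of class $H^1$ on each arc that almost every characteristic cuts out of $G$. Its end values define the traces. Near a point where $V\cdot\nu>0$, a scalar cutoff times the corresponding eigenvector belongs to $\cT_-$. Thus \eqref{bc} implies $z_+=h$.

Let $\varphi(x_1)\ge0$ be Lipschitz and zero near $0$. Integrate along these arcs, and use the area formula and a partition of unity in $x_1$. This gives
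\begin{equation}\label{cut}
\int_G\big(2\varphi\langle Lz,z\rangle+\varphi'|z|^2\big)dx+\|\varphi^{1/2}z_-\|_\Gamma^2=\|\varphi^{1/2}h\|_\Gamma^2 .
\end{equation}

\textbf{Step 2. Across $x_1=0$.}

Take $\varphi=\min\{1,(|x_1|/\e-1)^+\}$. Then
\[
\int_G\varphi'|z|^2dx=\frac1\e\int_\e^{2\e}\|z(s)\|_2^2\,ds-\frac1\e\int_{-2\e}^{-\e}\|z(s)\|_2^2\,ds .
\]
Since $z_{x_1}=Lz-Az_{x_2}$, the map $s\mapsto z(s)$ is continuous from $[-1,1]$ to $H^{-1}(0,1)$. It is also continuous from $[-1,0]$ to $L^2(0,1)$, because $A=0$ there. So the second average tends to $\|z(0)\|_2^2$. By lower semicontinuity, the lower limit of the first is at least $\|z(0)\|_2^2$. Letting $\e\to0$ in \eqref{cut} proves \eqref{en}.

\textbf{Step 3. Existence.}

For $\phi\in\cT_-$, we have $((\lambda+L)\phi,\phi)=\lambda\|\phi\|^2+\frac12\|\phi\|_\Gamma^2$. Hence
\[
(\lambda+L)\phi\longmapsto(f,\phi)+\int_\Gamma\langle A_\nu h,\phi\rangle\,d\Gamma
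\]
is a well-defined bounded functional on a subspace of $H$. Any $z\in H$ representing it satisfies $(\lambda-L)z=f$ and \eqref{bc}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
There are three steps.

\textbf{Step 1. The transposition solution.}

By Lemma \ref{tr} with $h=0$ and the Lumer--Phillips theorem, $L$ with domain $D_+$ generates a contraction semigroup, which we denote by $S^*$. By \eqref{en}, the map $\phi\mapsto\phi_-$ is bounded from $D_+$, with its graph norm, to $U$, and
\[
\int_0^T\|(S^*(t)\phi)_-\|_\Gamma^2\,dt\le\|\phi\|^2,\qquad\phi\in D_+ .
\]
So this map is an admissible observation operator for $S^*$, and its adjoint is an admissible control operator for $S$ \cite[Sections 4.2 and 4.4]{TW}. This means that there is a bounded causal map $\Phi:L^2(0,T;U)\to C([0,T];H)$ such that $\Phi u$ satisfies \eqref{weak} for all $\phi\in D_+$, with $y_0$, $v$ and the $B_j$ equal to zero.

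By the equivalence of weak and mild solutions \cite[Chapter 6]{DZ}, a process $y$ satisfies \eqref{weak} for all $\phi\in D_+$ if and only if
\[
y(t)=S(t)y_0+(\Phi u)(t)+\int_0^tS(t-\tau)(B_1y+B_3v)\,d\tau+\int_0^tS(t-\tau)(B_2y+v)\,dW(\tau).
\]
By the contraction principle, this equation has exactly one solution in $C_\F([0,T];L^2(\Omega;H))$. This proves (i).

\textbf{Step 2. Adjoint states that are almost invisible.}

For integers $k\ge1$, put
\[
\by_k=e^{-kx_1}\by,\qquad g_k=e^{-kx_1}g,\qquad \delta_k=\|g_k\|_\Gamma+k^{-1/2}.
\]
Then $\delta_k\to0$ by dominated convergence, and $2k\|\by_k\|^2\to1$ by \eqref{unit}. By \eqref{mult}, $L\by_k=-k\by_k$, and $\by_k$ satisfies \eqref{bc} with $h=g_k$. Its incoming trace is zero by construction.

Lemma \ref{tr} provides $c_k$ with $Lc_k=kc_k$ that satisfies \eqref{bc} with the same $h$. By \eqref{en},
\[
2k\|c_k\|^2+\|(c_k)_-\|_\Gamma^2\le\delta_k^2 .
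\]
Therefore $z_k=\sqrt{2k}\,(\by_k-c_k)$ belongs to $D_+$, and
\begin{equation}\label{quasi}
\|z_k\|\to1,\qquad \|(L+k)z_k\|\le2k\delta_k,\qquad \|(z_k)_-\|_\Gamma\le\sqrt{2k}\,\delta_k .
\end{equation}

\textbf{Step 3. Targets that cannot be reached.}

Let $y$ be any transposition solution. Take $\phi=z_k$ in \eqref{weak} and take expectations. Solving the resulting scalar differential equation gives
\begin{align*}
(\E y(T),z_k)={}&e^{-kT}(y_0,z_k)\\
&+\int_0^Te^{-k(T-t)}\,\E\big[(y,(L+k)z_k)+(u,(z_k)_-)_U+(B_1y+B_3v,z_k)\big]dt .
\end{align*}
The exponential has $L^1$ norm at most $k^{-1}$ and $L^2$ norm at most $(2k)^{-1/2}$. The function $\E y$ is bounded in time, while $\E u$ and $\E(B_1y+B_3v)$ are square integrable. By \eqref{quasi},
\[
|(\E y(T),z_k)|\le C\big(e^{-kT}+\delta_k+k^{-1/2}\big)\le C'\delta_k,
\]
where the constants depend on the solution but not on $k$. Thus $\E y(T)$ does not belong to
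\[
\mathcal Y=\Big\{y_1\in H\ \Big|\ \sup_k\delta_k^{-1}|(y_1,z_k)|=\infty\Big\}.
\]
Since $\delta_k^{-1}\|z_k\|\to\infty$, the Banach--Steinhaus theorem shows that $\mathcal Y$ is a dense $G_\delta$ subset of $H$. It does not depend on $T$, on the $B_j$, or on the data. This proves (ii).
\end{proof}

\appendix
\section{The proof of Lemma \ref{sq}}\label{SA}

We use the almost orthogonality method of Cotlar and Stein. The operator $\Theta_\e$ has the kernel
\[
\theta_\e(X,Y)=\sum_i\big(a_i(Y)-a_i(X)\big)(\partial_i\rho_\e)(Y-X)+b_\e(X)\rho_\e(Y-X).
\]
As a function of $Y$, it is compactly supported in $\R^n_+\cap\{|Y-X|\le3\e\}$. It satisfies
\[
|\theta_\e|\le C\e^{-n},\qquad|\nabla_Y\theta_\e|\le C\e^{-n-1},\qquad\int\theta_\e(X,Y)\,dY=0,
\]
the last identity by integration by parts. For $\delta\le\e$, the kernel of $\Theta_\e\Theta_\delta^*$ can therefore be written as
\[
\int\big(\theta_\e(X,Y)-\theta_\e(X,X')\big)\,\theta_\delta(X',Y)^\top dY .
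\]
It is bounded by $C\delta\e^{-n-1}$ and vanishes for $|X-X'|>6\e$. Schur's test gives $\|\Theta_\e\Theta_\delta^*\|\le C\delta/\e$. Hence, for any finite family $(f_k)$ in $L^2(\R^n_+;\R^N)$,
\[
\Big\|\sum_k\Theta_{2^{-k}}^*f_k\Big\|_{L^2}^2\le C\sum_{k,l}2^{-|k-l|}\|f_k\|_{L^2}\|f_l\|_{L^2}\le C\sum_k\|f_k\|_{L^2}^2 .
\]
The lemma is the dual of this inequality. \qed

\end{document}
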